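# A SIGN CRITERION FOR INDIVIDUAL SPECIALIZATION IN THE LARGE-COMMUNITY LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized replicator dynamics of Borkar, Jain and Rangarajan, in which $N$ agents learn over $s$ strategies with a common payoff matrix $A$. Put $\kappa_{ij}=a_{ij}+a_{ji}-a_{ii}-a_{jj}$, and draw the agents' initial log-odds independently from a bounded density of compact support. Suppose all $\kappa_{ij}$, $i\ne j$, have the same strict sign, as they do when $A$ is diagonally subdominant. We prove that, with probability at least $1-e^{-N}$, most agents are nearly pure for most of the interval $[0,T]$ whenever $T$ is large and $T\le N^\gamma$, for any fixed $\gamma<1/(s-1)$. No potential, stable equilibrium or convergence of the community average is assumed. In the limit $N\to\infty$ followed by $T\to\infty$, no weaker condition on the $\kappa_{ij}$ guarantees specialization. For $s\ge3$ it fails in this limit on an open set of matrices, each with a suitably chosen initial density. In the same limit, for $s=3$, diagonal subdominance and an isolated interior equilibrium give specialization together with full diversity. The limit $t\to\infty$ at fixed $N$ is not settled here.

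## I. INTRODUCTION

Division of labour can arise among individuals who have the same abilities and no means of coordinating. Workers settle into trades and firms into product lines, although each responds only to what the others are currently doing. This can happen even while the economy around them keeps fluctuating. One would therefore like an explanation of specialization that does not require the community to reach an equilibrium.

Borkar, Jain and Rangarajan [1] proposed the following model. Each of $N$ agents holds a probability vector ${\bf p}^\alpha$ over $s$ strategies, and $a_{ij}$ is the payoff of strategy $i$ against strategy $j$. Every agent shifts weight towards the strategies that do well against the other agents:

$$
\dot p_i^\alpha=p_i^\alpha\sum_{\beta\ne\alpha}\left[(A{\bf p}^\beta)_i-{\bf p}^\alpha\cdot A{\bf p}^\beta\right]. \tag{1.1}
$$

Following [1], we call this the generalized replicator dynamics (GRD). On homogeneous states it reduces, after a change of time scale, to the usual or pure replicator dynamics (PRD).

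The results of [1] concern the local stability of corners, the states in which all agents are pure. For $s\le3$ and large $N$, an isolated interior equilibrium and diagonal subdominance make every corner that omits a strategy unstable. The evidence that agents actually become pure was partly numerical, and the authors asked when specialization is guaranteed. A companion paper [2] suggested that it is the generic outcome.

We show that in large communities the relevant quantities are

$$
\kappa_{ij}=a_{ij}+a_{ji}-a_{ii}-a_{jj},\qquad i\ne j. \tag{1.2}
$$

The number $\kappa_{ij}$ measures what two agents jointly gain by dividing the activities $i$ and $j$ between them. If these numbers all have one strict sign, a community with independent, suitably diffuse initial profiles specializes in time average, over horizons up to a power of $N$. This holds for every $s$, however the community average moves. Conversely, with $N\to\infty$ taken before $T\to\infty$, every other array $(\kappa_{ij})$ belongs to a matrix for which specialization fails from some initial density. For $s\ge 3$ the failure occurs on an open set of matrices.

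Earlier work gives instability results, or needs more structure. The flow (1.1) preserves volume in log-odds coordinates [3], and only strict Nash equilibria can be asymptotically stable rest points [4,5]. Crawford [6] showed that individual mixing is unstable under learning in finite populations. These facts do not say where a nonconvergent trajectory spends its time. Generic convergence to pure equilibria is known for congestion games [7], where there is a potential. Hopkins [8] and Lahkar and Seymour [9] study the aggregate behaviour of heterogeneous learners in an infinite population. There the exclusion of $\beta=\alpha$ in (1.1), which drives our results, plays no part.

The closest work in method is that of Cheung and Piliouras [10]. They compare exponential growth of volume with the polynomial room available to it, and deduce that discrete-time learning in zero-sum games visits nearly pure states from a dense set of initial conditions. We borrow this comparison. It cannot be applied to (1.1) as a whole, since the total volume is constant. We apply it to a single agent moving in the field of the community. The difficulty is that this field depends on the agents, and might steer them so as to keep them mixed. We handle this by counting the essentially different fields, in the spirit of data-rate theorems in control [11].

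Section II gives the definitions and the one-agent description. Section III states the results, and Section IV discusses their scope. The longer proofs are in three appendices.

## II. GRD AS MOTION IN A COMMON FLOW

### A. Preliminaries

**Notation**

Let $s,N\ge2$ and $d=s-1$. We use the log-odds $y_i^\alpha=\log(p_i^\alpha/p_s^\alpha)$, $1\le i\le d$. The first $d$ coordinates of ${\bf p}^\alpha$ are then $\pi(y^\alpha)$, where

$$
\pi_i(y)=\frac{e^{y_i}}{1+\sum_k e^{y_k}},\qquad G(y):=D\pi(y)={\rm diag}(\pi)-\pi\pi^T .
$$

The matrix $G(y)$ is positive definite. For $i,k\le d$ put

$$
b_i=a_{is}-a_{ss},\qquad M_{ik}=a_{is}+a_{sk}-a_{ik}-a_{ss}.
$$

Then (1.1) becomes

$$
\dot y^\alpha=\sum_{\beta\ne\alpha}\left[b-M\pi(y^\beta)\right]. \tag{2.1}
$$

The right side does not involve $y^\alpha$, so the flow preserves Lebesgue measure on ${\bf R}^{Nd}$.

We write $|\cdot|$ for the maximum norm and $m=\max|M_{ik}|$, so that $|M\pi|\le m$. Constants $C$ may change from line to line and never depend on $N$.

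**Definition of specialization**

The distance of the community from full specialization is measured by

$$
g(t)=\frac1N\sum_\alpha\Big(1-\max_i p_i^\alpha(t)\Big).
$$

It vanishes exactly at the corners. A probability density $f$ on ${\bf R}^d$ is *admissible* if it is bounded and has compact support. The community is *drawn from $f$* if the $y^\alpha(0)$ are independent with density $f$.

**Definition:** $A$ is *specializing* if, for communities drawn from any admissible density,

$$
\lim_{T\to\infty}\ \limsup_{N\to\infty}\ {\rm E}\left[\frac1T\int_0^Tg(t)\,dt\right]=0. \tag{2.2}
$$

Thus specialization must set in within a time that does not grow with $N$. An agent is allowed to change her speciality.

**Conditions on the payoff matrix**

The first two conditions are those of [1].

- **A1:** PRD has an isolated interior equilibrium ${\bf x}$. Equivalently, $M$ is invertible and $x=M^{-1}b$ gives the first $d$ coordinates of a strictly positive probability vector ${\bf x}$.
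- **A2:** $A$ is diagonally subdominant, i.e. $h_{ij}:=a_{ij}-a_{jj}>0$ for all $i\ne j$.
- **A3:** The $\kappa_{ij}$, $i\neq j$, are all positive or all negative.

Since $\kappa_{ij}=h_{ij}+h_{ji}$, **A2** implies **A3**. So does the existence of an interior evolutionarily stable strategy (ESS), but **A3** is much weaker. For example, take the hypercycle matrix with $s\ge5$ and replace its off-diagonal zeros by a small positive number. It satisfies **A1** and **A2**, although its interior equilibrium is linearly unstable under PRD (cf. [12]).

### B. The common flow

Along a trajectory define

$$
z(t)=\int_0^t\Big[(N-1)b-M\sum_\beta\pi(y^\beta(t'))\Big]dt',\qquad w^\alpha=y^\alpha-z .
$$

By (2.1), all the $w^\alpha$ solve the same equation in ${\bf R}^d$:

$$
\dot w=M\pi(w+z(t)). \tag{2.3}
$$

The shift $z$ can move at a speed of order $N$, whereas $|\dot w|\le m$.

We have $M_{ii}=\kappa_{is}$ and, for $i\ne k$, $M_{ik}+M_{ki}=\kappa_{is}+\kappa_{ks}-\kappa_{ik}$. Hence the divergence of (2.3), at an agent with profile ${\bf p}$, is

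$$
{\rm tr}(MG)=\sum_{i\le d}M_{ii}\pi_i-\pi\cdot M\pi=\sum_{i<j\le s}\kappa_{ij}p_ip_j=:Q. \tag{2.4}
$$

We write $Q({\bf p})$ or $Q(\pi)$ as convenient. When all $\kappa_{ij}$ are positive, the common flow expands volume wherever agents are mixed.

## III. SPECIALIZATION, DIVERSITY AND THE PERSISTENCE OF GENERALISTS

### A. A balance law for every payoff matrix

**Theorem 3.1:** For every $A$ there is a constant $C$ with the following property. Let $R\ge1$ and $K>0$. Suppose $(y^1(0),\ldots,y^N(0))$ has a joint density that is at most $K^N$ and is supported in $[-R,R]^{Nd}$. Then, with probability at least $1-e^{-N}$, for all $0\le t\le T$,

$$
\frac1N\sum_\alpha\left|\int_t^TQ({\bf p}^\alpha(t'))\,dt'\right|
\le 2\log\left[K(R+T)^d\right]+C+C\,\frac{(R+T)^d(T-t)^{d+2}}{N}. \tag{3.1}
$$

The proof is in Appendix A. The agents need not be independent, and the absolute value is taken for each agent separately. So in every game, over long intervals on which the last term is bounded, the time average of $Q$ is small for most individuals.

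### B. Specialization for any number of strategies

**Theorem 3.2:** Assume **A3** and the initial conditions of Theorem 3.1. Fix $0<\gamma<1/d$ and put $\nu=(1-\gamma d)/(d+2)$. There is $C=C(A,R,K)$ such that, with probability at least $1-e^{-N}$,

$$
\frac1T\int_0^Tg(t)\,dt\le C\left(\frac1T+\frac1{N^{\nu}}\right)\log T\qquad\text{for all }2\le T\le N^\gamma. \tag{3.2}
$$

In particular, every diagonally subdominant matrix is specializing.

**Proof:** Let $\kappa_0=\min_{i\ne j}|\kappa_{ij}|$. By **A3**, $Q$ has one sign and

$$
|Q({\bf p})|\ge\frac{\kappa_0}2\Big(1-\sum_ip_i^2\Big)\ge\frac{\kappa_0}2\Big(1-\max_ip_i\Big).
$$

Divide $[0,T]$ into at most $1+TN^{-\nu}$ intervals of length at most $N^\nu$. On each of them the last term of (3.1) is bounded, because $\gamma d+\nu(d+2)=1$. The integral of $g$ over each interval is therefore at most $C\log T$, and summing gives (3.2). Since $g\le1$, (2.2) follows. $\Box$

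### C. Specialization with diversity for $s=3$

The conditions **A1** and **A2** were used in [1] to destabilize the corners that omit a strategy. They also yield a global conclusion. Let $n_i(t)$ be the number of agents whose largest weight is on strategy $i$, with ties broken by index.

**Theorem 3.3:** Let $s=3$, assume **A1** and **A2**, and draw the community from an admissible density. For all fixed $0<t_0<T$,

$$
\sup_{t_0\le t\le T}\Big|\frac1N\sum_\alpha{\bf p}^\alpha(t)-{\bf x}\Big|\to0\quad\text{in probability as }N\to\infty. \tag{3.3}
$$

Moreover,

$$
\lim_{T\to\infty}\limsup_{N\to\infty}{\rm E}\left[\frac1T\int_0^T\Big(g(t)+\sum_{i=1}^3\Big|\frac{n_i(t)}N-x_i\Big|\Big)dt\right]=0. \tag{3.4}
$$

The proof is in Appendix B. Here ${\bf x}$ need not be an ESS. An example is $h_{12}=h_{23}=1$, $h_{31}=9$, with the other $h_{ij}$ small and positive.

### D. Communities that remain generalist

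When the $\kappa_{ij}$ have both signs, $Q$ vanishes at some mixed profiles, and (3.1) leaves room for generalists. The equation $Q=0$ might seem to require fine tuning of $A$. However, a minority of specialists can displace everyone else onto this set.

**Theorem 3.4:** Let $s\ge3$ and $0<\epsilon<1$. Let $\kappa$ be a symmetric array with $\kappa_{ij}>0>\kappa_{ik}$ for some distinct $i,j,k$. There are $c>0$ and an open set $U\subset{\bf R}^{s\times s}$, containing a matrix with array $\kappa$, with the following property.

Each $A\in U$ has an admissible density $f$ such that, for communities drawn from $f$ and every fixed $T>1$, with probability tending to one as $N\to\infty$, at least $(1-\epsilon)N$ agents keep weight at least $c$ on each of $i,j,k$ throughout $[1,T]$.

In particular, no matrix in $U$ is specializing.

The proof is in Appendix C. The density depends on $A$, but not on $N$ or $T$. The construction applies, for instance, to all matrices near

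$$
A=\begin{pmatrix}0&0&1\\-8&0&5\\3&-1&0\end{pmatrix}.
$$

For this matrix, in the limit $N\to\infty$, a quarter of the agents specialize in strategy 3. The others remain for ever near $(\frac13,\frac13,\frac13)$, and the community average stays at ${\bf x}=(\frac14,\frac14,\frac12)$.

We can now state the criterion.

**Theorem 3.5:** Let $s\ge2$ and let $(\kappa_{ij})_{i\ne j}$ be a symmetric array. Every payoff matrix with this array is specializing if and only if the $\kappa_{ij}$ are all positive or all negative.

**Proof:** Sufficiency is Theorem 3.2.

Suppose no entry vanishes and both signs occur. Any two pairs of strategies either overlap or both overlap a third pair. So two overlapping pairs have opposite signs, and Theorem 3.4 applies.

Suppose instead that an entry vanishes, say $\kappa_{1s}=0$. Start from $a_{ii}=0$ and $a_{ij}=\kappa_{ij}/2$. Subtract a large constant from each row $k\notin\{1,s\}$, so that $a_{kj}\le a_{sj}-1$ for all $j$. This leaves $\kappa$ unchanged. For these $k$ we have $\dot y_k^\alpha\le-(N-1)$, and hence $p_k^\alpha\le Ce^{-(N-1)t}$ for any admissible initial density. The block of $A$ on $\{1,s\}$ is zero, so $|\dot y_1^\alpha|\le C(N-1)e^{-(N-1)t}$. Thus $y_1^\alpha$ is bounded, and the other log-odds are bounded above, uniformly in $N$ and $t$. Both $p_1^\alpha$ and $p_s^\alpha$ stay bounded away from zero, and (2.2) fails. $\Box$

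## IV. DISCUSSION AND CONCLUSIONS

The results and their limits are as follows.

(i) Diagonal subdominance was introduced in [1] to protect diversity. By itself it forces specialization in time average, for any number of strategies, from admissible densities and up to times $N^\gamma$. The estimate behind this holds for every path $z(t)$, so it does not matter whether the community average converges, cycles or is chaotic.

(ii) Small individual differences are enough. If the initial density is uniform on a cube of side $\sigma\le\frac12$ in a fixed bounded region, then $K=\sigma^{-d}$. Under **A3** and for large $N$, (3.1) gives a specialization time of order at most $\log(1/\sigma)$. In the setting of Theorem 3.3 this order is exact. Indeed, by (2.3) differences between agents grow at most like $\sigma e^{Ct}$, while their average stays near the mixed profile ${\bf x}$.

(iii) For three strategies, the hypotheses of [1] produce both specialization and diversity in the sense of (3.4), with the specialists in the proportions ${\bf x}$.

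(iv) The property (2.2) is not generic among payoff matrices when $s\ge3$. Theorem 3.5 classifies arrays rather than individual matrices: a matrix with mixed signs may still be specializing, for instance if it has a strictly dominant strategy. Also, the densities in Theorem 3.4 are specially constructed. We do not know whether generalists persist for an open set of densities.

The main remaining question is the limit $t\to\infty$ at fixed $N$, which is the limit considered in [1,2]. Theorem 3.2 does not exclude a return to mixing after its horizon. Theorem 3.4 does not exclude specialization after a time that diverges with $N$, and so does not refute the suggestion of [2] in that order of limits.

## APPENDIX A

Here we prove Theorem 3.1. Constants depend only on $A$.

Let $\ell$ be a positive integer and $\Lambda\subset{\bf R}^d$ a closed cube of half-side $L\ge1$. For an *arbitrary* continuous path $z:[0,\ell]\to{\bf R}^d$, let $\phi_t^z$ be the flow of (2.3). By (2.4) and Liouville's formula,

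$$
F_z(w):=\int_0^\ell Q\big(\pi(\phi^z_t(w)+z(t))\big)\,dt=\log\det D\phi_\ell^z(w).
$$

Trajectories from $\Lambda$ stay in the concentric cube $\Lambda'$ of half-side $L+m\ell$. Since $\phi_\ell^z$ is a diffeomorphism, writing $F^+=\max(F,0)$ we get

$$
\int_\Lambda e^{F_z^+}\,dw\le{\rm vol}(\Lambda)+{\rm vol}(\phi_\ell^z\Lambda)\le2(2L+2m\ell)^d. \tag{A.1}
$$

**Lemma A.1:** The paths $z$ can be divided into at most $\exp[C(L+\ell)^d\ell^{d+2}]$ classes so that $|F_z-F_{z'}|\le1$ on $\Lambda$ whenever $z,z'$ are in the same class.

**Proof:** We use the classical method of counting analytic functions by their Taylor coefficients [13]. If $y\in{\bf C}^d$ and $|{\rm Im}\,y|<1$, then

$$
{\rm Re}\Big(1+\sum_k e^{y_k}\Big)\ge(\cos1)\Big(1+\sum_k|e^{y_k}|\Big).
$$

So $\pi$ is holomorphic on this tube and $\sum_i|\pi_i|\le2$ there. The tube is invariant under real shifts.

Fix a step $\tau$, the reciprocal of an integer, with $2m\tau\le1/4$. During one step, a complex solution of (2.3) that starts in $|{\rm Im}\,w|<1/2$ moves by at most $1/4$. The $d$ components of its displacement, and the integral of $Q$ along it, are therefore holomorphic functions of the starting point. They are bounded by $C$, whatever the path $z$. We call them the step functions. By Cauchy's estimates they are $C$-Lipschitz on ${\bf R}^d$.

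Cover $\Lambda'$ by at most $C(L+\ell)^d$ cubes of half-side $1/4$. About the centre $w_0$ of such a cube, a step function has an expansion over multi-indices

$$
\sum_{\bf k} c_{\bf k}\,[2(w-w_0)]^{\bf k},\qquad |c_{\bf k}|\le C .
$$

On the cube the ${\bf k}$th monomial has modulus at most $2^{-(k_1+\cdots+k_d)}$. Record, to accuracy $2^{-n}$, the $n^d$ coefficients with all $k_i<n$. There are at most $\exp(Cn^{d+1})$ possible records. Two functions with the same record differ by at most $C2^{-n}$ on the cube.

Put two paths in the same class if their records agree for all cubes, all $\ell/\tau$ steps and all $d+1$ step functions. There are at most $\exp[C\ell(L+\ell)^dn^{d+1}]$ classes.

Take two paths in one class and a common starting point in $\Lambda$. The distance $D_j$ between the two trajectories after $j$ steps satisfies $D_0=0$ and $D_{j+1}\le CD_j+C2^{-n}$. The integrals of $Q$ over the next step also differ by at most $CD_j+C2^{-n}$. Hence $|F_z-F_{z'}|\le e^{C\ell}2^{-n}$. Taking $n$ to be a sufficiently large fixed multiple of $\ell$ proves the lemma. $\Box$

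**Lemma A.2:** For real $q$, consider the set of $(w^1,\ldots,w^N)\in\Lambda^N$ for which *some* path $z$ gives $\sum_\alpha F_z^+(w^\alpha)>N+q$. Its Lebesgue measure is at most

$$
\exp\left[C(L+\ell)^d\ell^{d+2}-q\right]\left[2(2L+2m\ell)^d\right]^N .
$$

**Proof:** The set is relatively open, hence measurable. Choose one representative from each class of Lemma A.1. Every point of the set satisfies $\sum_\alpha F^+_{z'}(w^\alpha)>q$ for some representative $z'$. For a fixed $z'$, Markov's inequality bounds the measure of such points by $e^{-q}(\int_\Lambda e^{F_{z'}^+})^N$. Apply (A.1) and sum over the representatives. $\Box$

Both lemmas also hold with $M,Q$ replaced by $-M,-Q$.

**Proof of Theorem 3.1:** First let $0\le t<T$ be integers. Put $\ell=T-t$ and $X_\alpha=\int_t^TQ({\bf p}^\alpha)\,dt'$.

Up to time $T$ the true trajectory has $|w^\alpha|\le R+mT$ and $|z|\le CNT$. So at each such time the state $y=(y^1,\ldots,y^N)$ lies in $\Lambda^N$ for some $\Lambda$ in a fixed family of at most $(CNT)^d$ cubes. These cubes have integer centres and half-side $L=R+mT+1$. By volume preservation, the density of $y$ at every time is at most $K^N$.

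For the path $\tilde z(u)=z(t+u)-z(t)$, the function $y^\alpha(t+u)-\tilde z(u)$ solves (2.3). Hence $X_\alpha=F_{\tilde z}(y^\alpha(t))$ for all $\alpha$. If $\sum_\alpha X_\alpha^+>N+q$, then $y(t)$ lies in one of the sets of Lemma A.2.

For the path $\tilde z(u)=z(T-u)-z(T)$, the function $y^\alpha(T-u)-\tilde z(u)$ solves (2.3) with $-M$ in place of $M$. The corresponding value of $F_{\tilde z}(y^\alpha(T))$ is $-X_\alpha$. If $\sum_\alpha(-X_\alpha)^+>N+q$, then $y(T)$ lies in one of the sets of Lemma A.2 for $-M$.

Combining the two cases,

$$
{\rm P}\Big(\sum_\alpha|X_\alpha|>2N+2q\Big)\le2(CNT)^d\exp\left[C(R+T)^d\ell^{d+2}-q\right]\left[CK(R+T)^d\right]^N .
$$

Take

$$
q=N\log[K(R+T)^d]+C'N+C'(R+T)^d\ell^{d+2}.
$$

Since $(R+T)^d\ell^{d+2}\ge T$, a large enough $C'$ makes the probability at most $e^{-N-2T}$. The sum over all integer pairs $t<T$ is at most $e^{-N}\sum_{T\ge1}Te^{-2T}<e^{-N}$. This proves (3.1) for integer endpoints.

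For real endpoints, round both inwards. This changes each integral by at most $2\max|Q|$. If no interval of positive length remains, the left side of (3.1) is itself at most $2\max|Q|$. The logarithm on the right is bounded below, because $K(2R)^d\ge1$. Increasing $C$ covers both cases. $\Box$

## APPENDIX B

This appendix describes the large $N$ limit when three strategies are active, and then proves Theorem 3.3.

For use in Appendix C we allow $s\ge3$. The active strategies are $1,2,s$, and any other strategy $k$ is assumed to satisfy

$$
a_{kj}<a_{sj}-1\quad\text{for all }j. \tag{B.1}
$$

From now on $y^\alpha$ denotes $(y_1^\alpha,y_2^\alpha)$, and $M,b,\pi,G,Q$ refer to the active $3\times3$ submatrix.

Let $\eta$ be a deterministic upper bound for $\sum_{k\ne1,2,s}p_k^\alpha(0)/p_s^\alpha(0)$, with $\eta=0$ if $s=3$. By (B.1), each agent's total weight on the other strategies is at most $\eta e^{-(N-1)t}$. Writing $\bar\pi=N^{-1}\sum_\beta\pi(y^\beta)$, we obtain

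$$
\dot y^\alpha=(N-1)b-NM\bar\pi+M\pi(y^\alpha)+\sum_{\beta\ne\alpha}\xi^\beta,\qquad|\xi^\beta(t)|\le C\eta e^{-(N-1)t}. \tag{B.2}
$$

Let $\Omega$ be a probability space, with mean $\langle\cdot\rangle$. Let $\mathcal B$ be the Banach space of bounded measurable maps $\Omega\to{\bf R}^2$, with the supremum norm. A *slow solution* is a $C^1$ curve $Y:[0,\infty)\to\mathcal B$ satisfying

$$
\dot Y_t=M\pi(Y_t)+\lambda(t),\qquad M\langle\pi(Y_t)\rangle=b, \tag{B.3}
$$

where $\lambda(t)\in{\bf R}^2$ does not depend on $\omega\in\Omega$.

Call it *stable* if, for every $t$, both eigenvalues of $H(t)=-M\langle G(Y_t)\rangle$ have negative real part. By (2.4), this is equivalent to

$$
\det M>0\quad\text{and}\quad\langle Q(\pi(Y_t))\rangle>0\ \text{ for all }t. \tag{B.4}
$$

We obtain slow solutions from the equation

$$
\dot Y=\mathcal V(Y):=M\pi(Y)-\langle G(Y)\rangle^{-1}\langle G(Y)M\pi(Y)\rangle. \tag{B.5}
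$$

The field $\mathcal V$ is smooth, and it is bounded and Lipschitz on bounded subsets of $\mathcal B$. Its flow conserves $\langle\pi(Y)\rangle$, because $\langle G(Y)\mathcal V(Y)\rangle=0$.

The next lemma is a version of Tikhonov's theorem [14]. We give a proof because the dimension grows with $N$.

**Lemma B.1:** Let $Y$ be a stable slow solution. Let $\omega_1,\ldots,\omega_N$ be independent samples from $\Omega$, and put $y^\alpha(0)=Y_0(\omega_\alpha)+\zeta_0$. Assume one of the following.

(a) $s=3$, and the solution from $\zeta_0$ of

$$
d\zeta/d\tau=b-M\langle\pi(Y_0+\zeta)\rangle \tag{B.6}
$$

tends to $0$.

(b) $\zeta_0=0$, and $\eta$ is below a positive threshold depending only on $A$ and $Y_0$.

Then, for all fixed $0<t_0<T$,

$$
\max_\alpha\sup_{t_0\le t\le T}|y^\alpha(t)-Y_t(\omega_\alpha)|\to0\quad\text{in probability}.
$$

**Proof:** The functions $\pi(Y_t(\omega)+\zeta)$ are bounded, and are Lipschitz in $(t,\zeta)$ on compact sets, uniformly in $\omega$. The law of large numbers on a finite grid therefore gives

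$$
\frac1N\sum_\alpha\pi(Y_t(\omega_\alpha)+\zeta)\to\langle\pi(Y_t+\zeta)\rangle \tag{B.7}
$$

in probability, uniformly on compact sets of $(t,\zeta)$.

*The initial layer.* Put

$$
\zeta(\tau)=\zeta_0+\int_0^{\tau/N}\Big[(N-1)b-NM\bar\pi+\sum_\beta\xi^\beta\Big]dt .
$$

Then $|\zeta(\tau)|\le|\zeta_0|+C\tau$, and (B.2) gives $y^\alpha(\tau/N)=Y_0(\omega_\alpha)+\zeta(\tau)+O(\tau/N)$. So on any fixed interval of $\tau$, the function $\zeta$ solves (B.6) up to two errors. One is at most $C\eta e^{-\tau/2}$. The other tends uniformly to zero in probability, by (B.7).

In case (a), $\zeta$ therefore converges to the solution of (B.6) on each fixed interval. In case (b), the origin is an equilibrium of (B.6) with linearization $H(0)$. Near it, in a suitable Euclidean norm,

$$
d\|\zeta\|/d\tau\le-c\|\zeta\|+C\eta e^{-\tau/2}+o(1)
$$

with $c>0$. For small $\eta$ this gives $|\zeta(\tau)|\le Ce^{-c'\tau}+o(1)$ with $c'>0$.

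In either case, given $\varepsilon>0$ we can choose a large fixed $\tau_1$ and set $t_1=\tau_1/N$ so that, with probability tending to one,

$$
\max_\alpha|y^\alpha(t_1)-Y_{t_1}(\omega_\alpha)|+\int_{t_1}^\infty\sum_\beta|\xi^\beta|\,dt\le\varepsilon. \tag{B.8}
$$

We may also assume that $1/N\le\varepsilon$, and that the error in (B.7) is at most $\varepsilon$ for $t\le T$ and $|\zeta|\le1$.

*Tracking.* Constants may now depend on $T$ and $Y$, but not on $\varepsilon$. On $[t_1,T]$ write $y^\alpha=Y_t(\omega_\alpha)+\chi+\Delta^\alpha$, where

$$
\chi(t_1)=0,\qquad\dot\chi=(N-1)b-NM\bar\pi-\lambda .
$$

Let $\chi^*(t)$ and $\Delta^*(t)$ be the suprema of $|\chi|$ and $\max_\alpha|\Delta^\alpha|$ over $[t_1,t]$. From (B.2), (B.3) and (B.8),

$$
\Delta^*(t)\le\varepsilon+C\int_{t_1}^t(\chi^*+\Delta^*)\,dt'. \tag{B.9}
$$

While $|\chi|\le1$, (B.7) and Taylor's formula give

$$
\dot\chi=NH(t)\chi+N\,O(|\chi|^2+\Delta^*+\varepsilon).
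$$

Let $P(t)$ be the positive definite $C^1$ solution of $H^TP+PH=-I$. Along $\dot\chi=NH\chi$, the derivative of $\chi\cdot P\chi$ is at most $(C-N)\chi\cdot\chi$. So for large $N$ the propagator of this linear equation from $t'$ to $t$ has norm at most $Ce^{-cN(t-t')}$. Variation of constants yields

$$
\chi^*\le C_0\big((\chi^*)^2+\Delta^*+\varepsilon\big),\qquad C_0\ge1 .
$$

As long as $\chi^*\le1/(2C_0)$, we get $\chi^*\le2C_0(\Delta^*+\varepsilon)$. Then (B.9) and Gronwall's inequality give $\chi^*+\Delta^*\le C\varepsilon$. For small $\varepsilon$, continuity extends this bound to all of $[t_1,T]$. Since $\varepsilon$ is arbitrary and $t_1\to0$, the lemma follows. $\Box$

**Proof of Theorem 3.3:** We first check that $\det M>0$, as was noted in [1]. For $\{i,j,k\}=\{1,2,3\}$ put

$$
u_k=h_{ki}h_{ij}+h_{kj}h_{ji}-h_{ij}h_{ji}.
$$

Direct expansion gives $\det M=u_1+u_2+u_3$ and $x_k=u_k/\det M$. By **A1** the $u_k$ have a common strict sign. By **A2**, $u_3<0$ implies $h_{32}<h_{12}$, whereas $u_1<0$ implies $h_{12}<h_{32}$. So the common sign is positive. Also $Q>0$ at every interior profile.

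Let $\Omega$ be the support of $f$, with the law $f$. Because ${\bf x}$ is interior, the function

$$
\zeta\mapsto\big\langle\log(1+e^{\omega_1+\zeta_1}+e^{\omega_2+\zeta_2})\big\rangle-x\cdot\zeta
$$

tends to infinity with $|\zeta|$. At its minimum $\zeta_*$ we have $\langle\pi(\omega+\zeta_*)\rangle=x$. Solve (B.5) from $Y_0(\omega)=\omega+\zeta_*$.

The diameter $D(t)$ of $Y_t(\Omega)$ is at most $D(0)+2mt$. Corresponding entries of any two of its profiles differ by a factor of at most $e^{2D(t)}$, and the mean profile is ${\bf x}$. So every entry is at least $e^{-2D(t)}\min_ix_i$. Thus $Y_t$ is bounded on bounded time intervals and exists for all $t\ge0$. By (B.4) it is a stable slow solution.

The vector field (B.6) vanishes at $0$. Its Jacobian $-M\langle G(Y_0+\zeta)\rangle$ has negative trace and positive determinant at every $\zeta$. We now use the planar Markus–Yamabe theorem [15]: *if the Jacobian of a $C^1$ vector field on ${\bf R}^2$ has eigenvalues with negative real parts at every point, then a zero of the field attracts every trajectory.* Hence Lemma B.1(a) applies with $\zeta_0=-\zeta_*$. Together with (B.7) it gives (3.3).

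Finally, $|n_i/N-N^{-1}\sum_\alpha p_i^\alpha|\le g$. So (3.4) follows from (3.3) and Theorem 3.2. $\Box$

## APPENDIX C

Here we prove Theorem 3.4. Relabel $(i,k,j)$ as $(1,2,s)$. Until the last step only these strategies appear, and we write $3$ for $s$. Thus $\kappa_{13}>0>\kappa_{12}$. We construct a stable slow solution in which most agents stay near one interior profile.

**Step 1: the matrices.** We seek $M$, $b$, a number $\theta\in(0,\epsilon)$, and an interior profile with first two coordinates $r$, such that, with $\mu=Mr$,

$$
Q(r)=0,\quad b=(1-\theta)\mu,\quad\det M>0,\quad0<\mu_1<\mu_2,\quad[(M+M^T)r]_1>0. \tag{C.1}
$$

The array fixes $M_{11}=\kappa_{13}$, $M_{22}=\kappa_{23}$ and $M_{12}+M_{21}=\kappa_{13}+\kappa_{23}-\kappa_{12}$. It leaves $M_{12}$ and $b$ free. Every pair $(M,b)$ comes from a payoff matrix: take $a_{3j}=0$, and $a_{i3}=b_i$, $a_{ik}=b_i-M_{ik}$ for $i,k\le2$.

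Choose $\rho>0$ so small that $\kappa_{13}+\rho\kappa_{23}>0$ and $2M_{11}+\rho(M_{12}+M_{21})>0$. Take the profile proportional to

$$
\Big(1,\ \rho,\ \frac{-\rho\kappa_{12}}{\kappa_{13}+\rho\kappa_{23}}\Big).
$$

The first and last conditions of (C.1) then hold. By (2.4), $r\cdot\mu=\kappa_{13}r_1+\kappa_{23}r_2$, which is positive and independent of $M_{12}$.

At $M_{12}=-\kappa_{13}/\rho$ we have $\mu_1=0$. There $\mu_2>0$, and $r_2\det M=M_{11}\mu_2-M_{21}\mu_1>0$. Increasing $M_{12}$ slightly gives $0<\mu_1<\mu_2$ and keeps $\det M>0$. Take $\theta=\epsilon/2$ and define $b$ by (C.1).

Now perturb the matrix arbitrarily. For $(M,b)$ near the pair just found, put

$$
x=M^{-1}b,\qquad1-\theta=\frac{x\cdot Mx}{M_{11}x_1+M_{22}x_2},\qquad r=\frac x{1-\theta}.
$$

These quantities depend continuously on $(M,b)$, agree with the previous ones at the original pair, and satisfy the two equalities in (C.1). The strict inequalities persist. So (C.1) can be met on an open set of $3\times3$ matrices, with $r$ uniformly interior. Fix any matrix in this set.

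**Step 2: a stationary population of generalists.** Let $v(y)=M(\pi(y)-r)$, with flow $\phi_t$, and let $y_*=\pi^{-1}(r)$. The matrix $J=Dv(y_*)=MG(y_*)$ has zero trace and positive determinant, so $e^{tJ}$ is bounded for $t\in{\bf R}$. Such an equilibrium of a three-strategy replicator equation is known to be a centre [12,16]. We verify this, since we need the invariant density.

Put ${\bf k}=(M_{11},M_{22})$, choose ${\bf c}$ with $M^T{\bf c}=\mu-{\bf k}$, and let

$$
W(y)=(1+e^{y_1}+e^{y_2})\,e^{{\bf c}\cdot y}.
$$

Then

$$
\frac{{\rm div}(Wv)}{W}=(\pi+{\bf c})\cdot M(\pi-r)+{\bf k}\cdot\pi-\pi\cdot M\pi=({\bf k}-\mu)\cdot r=Q(r)=0 .
$$

Thus $Wv$ is a planar Hamiltonian vector field. Its Hamiltonian has a critical point at $y_*$ with Hessian determinant $W(y_*)^2\det J>0$, hence a strict local extremum. For every $\delta>0$ there is therefore a closed topological disc $\Omega_1$ about $y_*$, within distance $\delta$ of it, that is invariant under $\phi_t$. The normalized measure $W\,dy$ on $\Omega_1$ is invariant. Denote its mean by $\langle\cdot\rangle_1$.

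The means of $y$, $\pi(y)$ and $\log W(y)$ are constant under the flow. Differentiating them, and using $v\cdot\nabla\log W=-{\rm div}\,v=-Q$, gives

$$
\langle\pi\rangle_1=r,\qquad\langle Gv\rangle_1=0,\qquad\langle Q\rangle_1=0. \tag{C.2}
$$

**Step 3: adding the specialists.** Let $\Omega_2=[0,1]^2$ with Lebesgue measure. Let $\Omega$ be the disjoint union of $\Omega_1$ and $\Omega_2$, with weights $1-\theta$ and $\theta$. Define

$$
Y_t^0(\omega)=\phi_t(\omega)\ \text{ on }\Omega_1,\qquad Y_t^0(\omega)=\omega-t\mu\ \text{ on }\Omega_2 .
$$

We correct $Y^0$ to an exact solution $Y=Y^0+Z$ of (B.5) by the Lyapunov–Perron method. We work on $t\ge t_\delta$, where $e^{-\mu_1t_\delta}=\delta^2$. In Steps 3 and 4, constants are independent of small $\delta$.

Subtracting a constant vector from $M\pi$ does not alter $\mathcal V$, so

$$
\mathcal V(Y)=v(Y)-\langle G(Y)\rangle^{-1}\langle G(Y)v(Y)\rangle .
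$$

For $\|Z\|\le\delta$, the following estimates hold at $Y^0_t+Z$.

- On $\Omega_1$: $v=O(\delta)$, $G=G(y_*)+O(\delta)$, $Dv=J+O(\delta)$ and $DG=O(1)$.
- On $\Omega_2$: $v=O(1)$, while $\pi$, $G$, $DG$ and $Dv$ are $O(e^{-\mu_1t})$.

In particular $\langle G\rangle=(1-\theta)G(y_*)+O(\delta)$ and $\langle Gv\rangle=O(\delta)$. Differentiating $\mathcal V$ now gives $D\mathcal V=\mathcal L+O(\delta)$ in operator norm, where

$$
\mathcal LZ=J(Z-\langle Z\rangle_1)\ \text{ on }\Omega_1,\qquad\mathcal LZ=-J\langle Z\rangle_1\ \text{ on }\Omega_2 .
$$

Under $e^{t\mathcal L}$ the mean $\langle Z\rangle_1$ is constant. The deviation from it on $\Omega_1$ evolves by $e^{tJ}$, and $Z$ changes linearly in time on $\Omega_2$. Hence $\|e^{t\mathcal L}\|\le C(1+|t|)$.

The equation for $Z$ is $\dot Z=\mathcal LZ+\mathcal R(t,Z)$, where

$$
\mathcal R(t,Z)=\mathcal V(Y_t^0+Z)-\dot Y_t^0-\mathcal LZ .
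$$

This remainder is $C\delta$-Lipschitz on $\|Z\|\le\delta$. Also $\|\mathcal R(t,0)\|\le Ce^{-\mu_1t}$. To see this, note that $v(Y^0)-\dot Y^0$ is zero on $\Omega_1$ and equals $M\pi(Y^0)$ on $\Omega_2$, and that by (C.2) only $\Omega_2$ contributes to $\langle G(Y^0)v(Y^0)\rangle$.

Consider the map

$$
Z\mapsto-\int_t^\infty e^{(t-u)\mathcal L}\,\mathcal R(u,Z_u)\,du
$$

on continuous curves, with the norm $\sup_{t\ge t_\delta}e^{\mu_1t}\|Z_t\|$. Since $\int_0^\infty(1+u)e^{-\mu_1u}du<\infty$, it sends $0$ to a curve of norm at most a constant $C_1$. For small $\delta$, curves in the ball of radius $2C_1$ satisfy $\|Z_t\|\le2C_1\delta^2\le\delta$, and the map has Lipschitz constant $C\delta\le1/2$ on that ball. Its fixed point gives a solution of (B.5) with

$$
\|Y_t-Y_t^0\|\le2C_1e^{-\mu_1t}. \tag{C.3}
$$

The conserved mean $\langle\pi(Y_t)\rangle$ equals its limit $(1-\theta)r$. By (C.1), $Y$ therefore satisfies (B.3).

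**Step 4: stability.** Let $n(t)$ be the mean of $\pi(Y_t)$ over $\Omega_2$. By (C.3) and $\mu_1<\mu_2$,

$$
e^{\mu_1t}n(t)\to(e-1,\,0).
$$

Conservation of the mean and (C.2) give

$$
(1-\theta)\langle\pi(Y_t)-\pi(Y_t^0)\rangle_1=-\theta n(t).
$$

Now $\nabla Q(\pi)={\bf k}-(M+M^T)\pi$. On $\Omega_1$,

$$
Q(\pi(Y_t))=Q(\pi(Y_t^0))+\nabla Q(r)\cdot[\pi(Y_t)-\pi(Y_t^0)]+O(\delta e^{-\mu_1t}),
$$

and the first term has mean zero by (C.2). On $\Omega_2$,

$$
Q(\pi(Y_t))={\bf k}\cdot\pi(Y_t)+O(e^{-2\mu_1t}).
$$

Adding the two contributions,

$$
\langle Q(\pi(Y_t))\rangle=\theta\,n(t)\cdot(M+M^T)r+O(\delta e^{-\mu_1t}).
$$

By the last inequality of (C.1), we can fix $\delta$ small, and then $t_*\ge t_\delta$ large, so that this is positive for all $t\ge t_*$. By (B.4), $t\mapsto Y_{t_*+t}$ is a stable slow solution. On $\Omega_1$ it stays within $2\delta$ of $y_*$ for all time.

**Step 5: the law of $Y_{t_*}$ has an admissible density.** Its support is bounded, so it remains to show that it has a bounded density.

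All the curves $Y_u(\omega)$ solve one planar equation, $\dot y=M\pi(y)+\lambda(u)$. For $t_*\le u\le t$, let $\Theta_{u,t}(\omega)$ be the value at time $u$ of the solution that equals $Y_t^0(\omega)$ at time $t$.

Within distance $\delta$ of $Y_u(\omega)$, the Jacobian of this equation is $J+O(\delta)$ for $\omega\in\Omega_1$, and $O(\delta)$ for $\omega\in\Omega_2$. Provided $\delta$ was fixed small enough, differences of solutions there grow backwards in time by a factor of at most $Ce^{\mu_1(t-u)/2}$. By (C.3),

$$
|\Theta_{u,t}-Y_u|\le Ce^{-\mu_1(t+u)/2}.
$$

The right side is at most $C\delta^2<\delta$, so by continuity the bound holds on all of $[t_*,t]$. It follows that $\Theta_{t_*,t}\to Y_{t_*}$ uniformly as $t\to\infty$, and that $|\Theta_{u,t}-Y_u^0|\le Ce^{-\mu_1u}$.

On each of $\Omega_1$ and $\Omega_2$, the map $\Theta_{t_*,t}$ is the restriction of a diffeomorphism, and

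$$
\log\det D\Theta_{t_*,t}=\log\det DY_t^0-\int_{t_*}^tQ(\pi(\Theta_{u,t}))\,du .
$$

This is bounded uniformly in $t$ and $\omega$. On $\Omega_1$ the first term is $\int_0^tQ(\pi(Y_u^0))\,du$, and the two integrands differ by $O(e^{-\mu_1u})$. On $\Omega_2$ the first term vanishes and the integrand is $O(e^{-\mu_1u})$.

The laws of the $\Theta_{t_*,t}$ therefore have uniformly bounded densities. Their weak limit, the law of $Y_{t_*}$, has a density with the same bound.

**Step 6: conclusion.** If $s>3$, extend the original $3\times3$ matrix of Step 1 to an $s\times s$ matrix with the prescribed array. This is possible because each remaining pair of strategies has its own off-diagonal entries. Subtract a large constant from each new row to obtain (B.1), which does not change the array.

Let $U$ be a neighbourhood of the resulting matrix on which (B.1) and Step 1 hold. For $A\in U$, let $f$ be the density of Step 5. If $s>3$, multiply it by the uniform density on a unit cube in the remaining log-odds, placed so far into the negative orthant that Lemma B.1(b) applies.

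With probability tending to one, more than $(1-\epsilon)N$ of the samples $\omega_\alpha$ lie in $\Omega_1$, because $\theta<\epsilon$. By Lemma B.1, for every fixed $T$ these agents satisfy $|y^\alpha(t)-y_*|\le3\delta$ throughout $[1,T]$, again with probability tending to one. Their weight on the other strategies tends to zero uniformly on this interval. For small $\delta$, each active weight is thus at least half the smallest entry of the profile $r$. That entry is bounded below on $U$, which proves the theorem. $\Box$
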